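# Tight task complexity and near-linear pull complexity for offline-to-online tuning of UCB

Claude

*Autonomous unpublished manuscript*

## Abstract

The exploration parameter of a bandit algorithm can be learned offline, from tasks drawn from an unknown distribution. For UCB with $n$ arms and horizon $T$, Sharma and Suggala showed that $\tilde O(n\log T/\epsilon^2)$ tasks, with up to $nT$ pulls in each, yield an $\epsilon$-optimal parameter. They asked how to collect the data more cheaply. We remove the factor $n$ from both bounds. It suffices to have $O(\log T/\epsilon^2)$ tasks and, if the parameter range is bounded below by an inverse polynomial in $T$, $O(T\log^5T)$ expected pulls per task. In the worst case, the number of tasks is optimal up to a constant and the total number of pulls is optimal up to logarithmic factors. We also strengthen their general theorem, replacing the number of pieces of the dual loss by its quadratic variation. As a result, UCB with $\log T$ in place of $\log t$ in its bonus can be tuned from only $O(\log\log T/\epsilon^2)$ tasks.

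## 1 Introduction

How much a bandit algorithm should explore depends on the problems it will face. In UCB [ACF02], exploration is governed by one number $\alpha$. The value suggested by worst-case theory can be far from the best value for a given application. If past tasks from that application are available, one can choose $\alpha$ by testing it on them.

Sharma and Suggala [SS25] formalized this approach and identified its two costs. The *inter-task* complexity is the number $N$ of offline tasks. The *intra-task* complexity is the number $T_o$ of pulls in each. Let $Q_{\mathcal D}$ be the expected number of constant pieces of the realized loss, viewed as a function of the parameter. For losses in $[0,1]$ and constant confidence, their main theorems give
$$N=O(\epsilon^{-2}\log Q_{\mathcal D}),\qquad \mathbb E[T_o]\le\min\{n,Q_{\mathcal D}\}\,T .$$
For UCB they prove $\log Q_{\mathcal D}=O(n\log T)$. In the worst case, this allows about $n^2T\log T/\epsilon^2$ pulls for learning a single scalar.

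We ask: *how many tasks and pulls does tuning UCB really require?* Our contributions are as follows.

- **A lower bound** (Section 4). Every learner needs $\Omega(\log T/\epsilon^2)$ tasks in the worst case, even if it is told the offline tasks exactly. With $\Theta(T)$ arms, it also needs $\Omega(T\log T/\epsilon^2)$ pulls in total.
- **A stronger general theorem** (Sections 5 and 6). We replace $\log Q_{\mathcal D}$ by $\log(2+V_{\mathcal D})$, where $V_{\mathcal D}\le\sqrt{Q_{\mathcal D}}$ weighs each jump of the loss by its size. No piecewise structure is needed.
- **Upper bounds for UCB that do not depend on $n$** (Section 7). It suffices to have $O(\log T/\epsilon^2)$ tasks. On any task, $O(T\log^5T)$ expected pulls reproduce exactly the run of UCB for *every* $\alpha\ge T^{-O(1)}$. For UCB, this answers the data collection question of [SS25] up to logarithmic factors in the worst case.
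- **An exponential separation** (Section 8). Fixed-horizon UCB needs only $O(\log\log T/\epsilon^2)$ tasks, although its $Q_{\mathcal D}$ can be $\Omega(T)$.

## 2 Related Work

**Hyperparameter transfer.** The closest work is [SS25], whose model and derandomization we adopt. It also proves $\log Q_{\mathcal D}=O(\log KT)$ for rewards in $\{0,\dots,K-1\}$. Blum et al. [BGRS25] apply its general theorem to a different algorithm family for improving bandits. Jedor et al. [JLP20] tune UCB across a sequence of tasks, and Guo et al. [GXXZ26] select online algorithms using simulators. We know of no earlier lower bound on the inter-task complexity of UCB that grows with $T$, and of no improvement on the intra-task bound of [SS25].

**Data-driven algorithm design.** Bounding generalization through the dual functions is standard in this area [GR17, Bal20]. Balcan, Sandholm and Vitercik [BSV20] improve on piece counting when the duals have simple approximations. Theorem 6.1 has the same motivation and uses $p$-variation, a classical notion in empirical process theory [Dud92]. Recent pseudo-dimension bounds [LNN26, NN26] concern broad classes of structured losses. A lower bound for such a class does not give one for a specific algorithm such as UCB.

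**Reusing rewards.** Serving a simulated pull from stored data is known as artificial replay [BST+22]. Meng, Chen and Gao [MCG26] use it to reduce the cost of comparing two bandit algorithms. Our offline policy is the same idea. What is new is the bound on its cost for a continuum of algorithms, uniformly over instances.

**Random walks.** We use the description of the concave majorant of a random walk due to Abramson and Pitman [AP11], which builds on [Spi56, SL66]. Replacing an index by its running minimum is familiar from Weber's proof of the Gittins index theorem [Web92].

## 3 Preliminaries

A task $P$ consists of $n$ reward distributions, where $2\le n<T$. Rewards lie in $[0,1]$ unless stated otherwise. As in the UCB analysis of [SS25], we draw an independent i.i.d. *tape* $X_{i,1},X_{i,2},\dots$ for each arm $i$, and the $s$-th pull of arm $i$ returns $X_{i,s}$. Write $\mathbf z$ for the tapes and $\hat\mu_{i,s}$ for the mean of the first $s$ entries of tape $i$.

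UCB($\alpha$) first pulls each arm once. In round $t>n$ it pulls the arm with the largest index $I_{i,t_i}(c_t)$, where $t_i$ counts the earlier pulls of arm $i$ and
$$I_{i,s}(c)=\hat\mu_{i,s}+\frac{c}{\sqrt s},\qquad c_t=\sqrt{\alpha\log t}.$$
Ties go to the smallest label. The parameter ranges over an interval $\mathcal P\subseteq[0,\infty)$.

The loss $l_T^{P,\mathbf z}(\alpha)$ is one minus the average reward of the run. Its mean $l_T^P(\alpha)$ differs from the expected average regret by a term that does not depend on $\alpha$.

A learner receives $N$ independent tasks from an unknown distribution $\mathcal D$, pulls arms in them, and outputs $\hat\alpha\in\mathcal P$. The output is *$\epsilon$-optimal* if
$$\mathbb E_{P\sim\mathcal D}\,l_T^P(\hat\alpha)\le\inf_{\alpha\in\mathcal P}\mathbb E_{P\sim\mathcal D}\,l_T^P(\alpha)+\epsilon .$$

## 4 Limits of hyperparameter transfer

Although $\alpha$ is a single number, the data needed to learn it grows with the horizon.

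**Theorem 4.1.** *There are absolute constants $\epsilon_0>0$ and $T_0$ such that the following holds. Let $T\ge T_0$, $T^{-1/2}\le\epsilon\le\epsilon_0$ and $\mathcal P\supseteq[T^{-6}/2,\,T^{-6}]$. Suppose that either*

*(i) $3\le n\le T/402$ and $\max\mathcal P=T^{-6}$, or*

*(ii) $n=\lfloor T/402\rfloor$, with no further restriction on $\mathcal P$.*

*Consider a learner that is $\epsilon$-optimal with probability at least $1/2$ for every $\mathcal D$. It needs $N=\Omega(\log T/\epsilon^2)$, even if it is told the reward distributions of the offline tasks. If it must pull arms to learn about them, then for some $\mathcal D$ it makes $\Omega(n\log T/\epsilon^2)$ pulls in expectation.*

*Proof Sketch.* Two arms with unlucky initial rewards overtake the remaining arms at almost the same moment. Which of them is pulled first depends on whether a time interval of length $1/2$ contains an integer. With constant probability, the winner keeps all remaining rounds. Changing $\alpha$ slides the interval, so the loss oscillates with constant amplitude. We choose $\Omega(\log T)$ tasks whose oscillations read different digits of $\alpha$, and apply a Fano-type argument. The full proof is in Appendix B. $\square$

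Case (ii) includes $\mathcal P=[0,\infty)$. Some restriction on $\mathcal P$ is unavoidable in case (i), because UCB(2) has average regret $O(\sqrt{n\log T/T})$ without any data [ACF02].

## 5 Formal framework

In this section and the next, $\{A_\rho:\rho\in\mathcal P\}$ is any family of deterministic bandit algorithms with $\mathcal P\subseteq\mathbb R$. The loss $l_T^{P,\mathbf z}(\rho)\in[0,H]$ is any function of the run. We assume that suprema over $\rho$ are measurable.

### 5.1 Derandomized dual variation

**Definition 1.** For $f:\mathcal P\to[0,H]$, let
$$v(f)=\sup_{\rho_0<\dots<\rho_m}\Big(\sum_{r=1}^m\big(f(\rho_r)-f(\rho_{r-1})\big)^2\Big)^{1/2}.$$
The *derandomized dual variation* of $\mathcal D$ is $V_{\mathcal D}=\mathbb E_{P,\mathbf z}\,v(l_T^{P,\mathbf z})/H$.

A function with $k$ constant pieces has $v(f)\le H\sqrt k$. Hence $V_{\mathcal D}\le\sqrt{Q_{\mathcal D}}$ by Jensen's inequality.

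### 5.2 Replay cost

The *replay policy* simulates all the algorithms $A_\rho$ together, round by round, on the same tapes. It makes a real pull only when some simulation needs a tape entry that has not yet been seen.

**Definition 2.** The *replay cost* of $(P,\mathbf z)$ is
$$M=\sum_{i=1}^n\max_{\rho\in\mathcal P}\ \#\{\text{pulls of arm $i$ by $A_\rho$ in $T$ rounds}\}.$$

The replay policy makes exactly $M$ pulls and determines the whole function $l_T^{P,\mathbf z}$. The cost $M$ is at most $nT$, and at most $T$ times the number of distinct runs.

## 6 Sample complexity of tuning one hyperparameter

**Theorem 6.1.** *For every $\mathcal D$, with probability at least $1-\delta$,*
$$\sup_{\rho\in\mathcal P}\Big|\frac1N\sum_{k=1}^Nl_T^{P_k,\mathbf z_k}(\rho)-\mathbb E_{P\sim\mathcal D}\,l_T^P(\rho)\Big|=O\left(H\sqrt{\frac{\log(2+V_{\mathcal D})+\log(1/\delta)}{N}}\right).$$

*Proof.* Rescale so that $H=1$. Put $f_k=l_T^{P_k,\mathbf z_k}$ and $\bar v=\frac1N\sum_kv(f_k)$. Give $\mathcal P$ the empirical distance $\big(\frac1N\sum_k(f_k(\rho)-f_k(\rho'))^2\big)^{1/2}$.

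Suppose that $\rho_0<\dots<\rho_m$ are pairwise more than $2u$ apart, and consider $\sum_r(f_k(\rho_r)-f_k(\rho_{r-1}))^2$. At most $u^2N$ indices $k$ have $v(f_k)>\bar v/u^2$, and for these the sum is at most $m$. For the others it is at most $v(f_k)^2\le v(f_k)\bar v/u^2$. Averaging over $k$ gives
$$4u^2m\le u^2m+\bar v^2/u^2 .$$
So the covering number at radius $2u$ is at most $1+\bar v^2/(3u^4)$.

By Dudley's bound (Fact A.1), the empirical Rademacher complexity is $O(\sqrt{\log(2+\bar v)/N})$. By Jensen's inequality, its mean is $O(\sqrt{\log(2+V_{\mathcal D})/N})$. The second part of Fact A.1 finishes the proof. $\square$

Applying this bound to the functions computed by the replay policy gives the next result.

**Theorem 6.2.** *With $T_o=M$ pulls in each of $N=O\big((H/\epsilon)^2(\log(2+V_{\mathcal D})+\log(1/\delta))\big)$ tasks, any empirical risk minimizer is $\epsilon$-optimal with probability at least $1-\delta$.*

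Besides replacing $Q_{\mathcal D}$, this removes the $\log N$ term in the error bound of [SS25, Theorem 6.2].

## 7 Tuning the exploration parameter

We begin with the number of tasks, where the upper bound is the easy half. The critical points below are those of [SS25]. The gain comes from noticing that each involves only two arms.

**Theorem 7.1.** *For UCB($\alpha$), with arbitrary real rewards and any loss determined by the run, $Q_{\mathcal D}\le n^2T^3\le T^5$.*

*Proof.* Fix the tapes. Every decision is determined by the signs of quantities
$$\hat\mu_{i,s}-\hat\mu_{j,u}+\sqrt{\alpha\log t}\,\big(s^{-1/2}-u^{-1/2}\big),\qquad i<j,\quad s,u,t\le T.$$
Each is affine in $\sqrt\alpha$, so it is constant or has at most one zero. The at most $\binom n2T^3$ zeros, together with the intervals between them, form at most $n^2T^3$ pieces. The run is constant on each piece. $\square$

In particular, replay and empirical risk minimization take polynomially many arithmetic operations: one maintains this partition and refines it round by round.

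Different values of $\alpha$ may commit to different arms, so for some tapes the replay cost is far above $T$. Our main upper bound shows that this is atypical for i.i.d. tapes.

**Theorem 7.2.** *For UCB($\alpha$) with $\mathcal P\subseteq[\alpha_{\min},\alpha_{\max}]$ and $\alpha_{\min}>0$, every task with real rewards satisfies*
$$\mathbb E[M]=O\Big(T\log^4T\cdot\log\frac{2\alpha_{\max}\log T}{\alpha_{\min}}\Big).$$
*For rewards in $[0,1]$ and $\mathcal P\subseteq[\alpha_{\min},\infty)$ with $0<\alpha_{\min}\le1$,*
$$\mathbb E[M]=O\big(T\log^4T\cdot\log(T/\alpha_{\min})\big).$$
*Both bounds also hold if $c_t$ is replaced by $\sqrt{\alpha\log T}$.*

The proof rests on a stability property of square-root boundaries, which needs no assumption on the step distribution.

**Lemma 7.3.** *Let $S$ be a random walk with i.i.d. real steps and $S_0=0$. Let $Z_s=\max\{0,S_1/\sqrt1,\dots,S_s/\sqrt s\}$, with $Z_0=0$. For $T\ge3$, put $q=1-1/T$ and $\eta=(200\log_2T)^{-4}$. Then for every $c>0$,*
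$$\sum_{s\ge0}q^s\Pr[Z_s\le(1+\eta)c]\ \le\ 2^{20}\sum_{s\ge0}q^s\Pr[Z_s<c].$$

*Proof Sketch of Theorem 7.2.* For fixed $c$, rank the tape entries by the running minimum of their arm's index. Any entry that UCB reads after the first $n$ rounds is among the top $T$ for some $c$. Being ranked this high means that the arm's random walk stays below a square-root boundary. By Lemma 7.3, all values of $c$ within a factor $1+\eta$ of each other need only $O(T)$ entries in expectation. We then sum over a geometric grid. Full proofs of the lemma and the theorem are in Appendices C and D. $\square$

Theorems 4.1, 6.2, 7.1 and 7.2 combine into our main result.

**Corollary 7.4.** *Let $\mathcal P\subseteq[T^{-a},\infty)$ for a constant $a\ge0$. For every $n$ and $\mathcal D$, an $\epsilon$-optimal parameter for UCB can be learned with probability $1-\delta$ using*
$$N=O\Big(\frac{\log T+\log(1/\delta)}{\epsilon^2}\Big),\qquad\mathbb E[T_o]=O(T\log^5T).$$
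*Take $\mathcal P=[T^{-7},\infty)$, constant $\delta\le1/2$ and $T^{-1/2}\le\epsilon\le\epsilon_0$. In the worst case over $n$ and $\mathcal D$, the optimal number of tasks is $\Theta(\log T/\epsilon^2)$. The optimal expected total number of pulls lies between $\Omega(T\log T/\epsilon^2)$ and $O(T\log^6T/\epsilon^2)$.*

## 8 Tuning fixed-horizon UCB

The proof of Theorem 4.1 exploits the growth of $c_t$ from one round to the next. *Fixed-horizon UCB* uses $c_t=\sqrt{\alpha\log T}$ throughout, and it is much easier to tune.

**Theorem 8.1.** *For fixed-horizon UCB with $\mathcal P\subseteq[T^{-a},\infty)$ and constant $a\ge0$, every $\mathcal D$ has $V_{\mathcal D}=O(\log^{5.5}T)$. Hence*
$$N=O\Big(\frac{\log\log T+\log(1/\delta)}{\epsilon^2}\Big)$$
*tasks suffice, with $\mathbb E[T_o]=O(T\log^5T)$.*

The proof is in Appendix E. Piece counting cannot give this result, as the following example shows.

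**Example 1.** Let $\mathcal P=[T^{-7},\infty)$, and take two arms with constant rewards $1$ and $0$. Write $c=\sqrt{\alpha\log T}$. For $1\le s<(T-1)/2$, the second arm gets more than $s$ pulls exactly when $c/\sqrt s>1+c/\sqrt{T-1-s}$. These thresholds on $c$ are distinct, so $Q_{\mathcal D}=\Omega(T)$.

## 9 Conclusion, Limitations and Future Work

We determined the worst-case number of tasks for tuning UCB up to a constant, and the number of pulls up to logarithmic factors. Several gaps remain.

The lower bound requires $n\ge3$ and $\epsilon\ge T^{-1/2}$, and its hard instances have polynomially small optimal parameters. The pull bound deteriorates as $\alpha_{\min}\to0$. Its constants are large, and its logarithmic factors are probably not tight. We have not run experiments. For LinUCB and GP-UCB, the proof of Theorem 6.1 applies, but we have no bound on $V_{\mathcal D}$ beyond piece counting.

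## Appendix A. Background

**Fact A.1** [Dud67, BM02]. Consider a class of $[0,1]$-valued functions and $N$ i.i.d. samples. Let $\mathcal N(u)$ be its empirical $L_2$ covering number at radius $u$. Its empirical Rademacher complexity satisfies
$$\hat R=O\Big(N^{-1/2}\int_0^1\sqrt{\log\mathcal N(u)}\,du\Big).$$
With probability at least $1-\delta$, all empirical means are within $2\mathbb E\hat R+\sqrt{\log(2/\delta)/(2N)}$ of their expectations.

**Fact A.2** [AP11, Theorem 1; SL66]. Let $S$ be a random walk with arbitrary i.i.d. real steps. Take the cycles of a uniform permutation of $[s]$. To each cycle, of length $\ell$ say, attach an independent copy $x$ of $S_\ell$. Join the segments $(\ell,x)$ in order of nonincreasing slope. The resulting function has the law of the least concave majorant of $(S_u)_{0\le u\le s}$.

The number $K_s$ of cycles satisfies $\mathbb E\,2^{K_s}=s+1$. If $s$ is replaced by an independent $G$ with $\Pr[G=s]=(1-q)q^s$, the cycle counts are independent Poisson variables with means $q^\ell/\ell$. The segments then form a Poisson process with intensity $\ell^{-1}q^\ell\Pr[S_\ell\in dx]$.

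**Fact A.3** (Mecke equation; [LP17, Theorem 4.1]). For a Poisson process $\Xi$ with finite intensity $\nu$, and measurable $h\ge0$,
$$\mathbb E\sum_{f\in\Xi}h(f,\Xi-f)=\int\mathbb E\,h(f,\Xi)\,\nu(df).$$
Points are counted with multiplicity.

## Appendix B. Proof of Theorem 4.1

Throughout, $T$ is large and all asymptotic estimates are uniform in the other variables. We subtract $1/2$ from all indices. The *gain* of a parameter on a task is its expected average reward minus $1/2$. A *plain* arm always pays $1/2$.

### B.1 Candidate parameters

Set
$$\alpha_0=T^{-6},\quad d=\Big\lfloor\frac{\log_2T}{16}\Big\rfloor,\quad J=\{d+1,\dots,2d\},\quad R=4^{2d}\le T^{1/4},\quad\Lambda=\frac T4\log\frac T4 .$$
For $j\in J$ and $\sigma\in\{\pm1\}^J$, define
$$\omega_j=1+4^{-j},\qquad\xi_\sigma=\sum_{j:\,\sigma_j=-1}\frac{4^j}2,\qquad\alpha_\sigma=\alpha_0\Big(1-\frac{\xi_\sigma}\Lambda\Big).$$
Then $0\le\omega_j\xi_\sigma<R$, so $\alpha_\sigma=(1-o(1))\alpha_0$ and $\alpha_\sigma\in\mathcal P$. The all-plus vector gives $\alpha_0$. Expanding in base 4 shows that
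$$\omega_j\xi_\sigma\bmod1\in\begin{cases}[0,1/6)&\text{if }\sigma_j=+1,\\ [1/2,2/3)&\text{if }\sigma_j=-1.\end{cases}\tag{1}$$

Let $k(t)=\lfloor(t-4)/(n-2)\rfloor$. Choose an integer $r_j$ within $O(R)$ of the solution of $r\log r=\omega_j\Lambda$, such that
$$k(t)^{-1/2}=k(r_j)^{-1/2}+O(T^{-9/8})\qquad\text{for }|t-r_j|\le2R.\tag{2}$$
This is possible. If $n-2\ge5R$, a shift by $O(R)$ makes $k$ constant on the window. Otherwise $k=\Theta(T/n)$ changes by $O(R/n)$ on the window, so $k^{-1/2}$ changes by $O((R/T)^{3/2})$.

We have $r_j=(1+o(1))T/4$, and therefore $k(r_j)\ge100$.

### B.2 Race tasks

Fix $j$. Write $\gamma=\sqrt{\alpha_0\log r_j}$, $\zeta=1/(2r_j\log r_j)$ and $\kappa=k(r_j)^{-1/2}\le0.1$. Put
$$y_B=\gamma(1-\zeta/4)(2^{-1/2}-\kappa),\qquad y_A=y_B+\gamma(1+\zeta/4)(1-2^{-1/2}).$$
Then $0.6\gamma\le y_B\le0.71\gamma$ and $y_A\ge0.89\gamma$.

The tasks $P_j^\pm$ have $n-2$ plain arms and two special arms $A$ and $B$, placed at uniformly random positions. Special arm $i$ pays either $1/2-y_i$ or its *prize*, each with probability $1/2$. The *good* arm has prize $1$, and the other has prize $1/2+1/(4T)$. The good arm is $B$ in $P_j^+$ and $A$ in $P_j^-$.

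Let $g_j^\pm(\alpha)$ be the gain on $P_j^\pm$, averaged over the positions. Set $a_j=(g_j^++g_j^-)/2$ and $b_j=(g_j^+-g_j^-)/2$. For the rest of this subsection, assume $\alpha\le\alpha_0$.

**Reduction to a deterministic run.** We have $c_t\le(1+o(1))\gamma=o(T^{-2})$. An arm that has paid no prize has index $o(T^{-2})$. After a prize, the good arm always has index at least $1/(3T)$. After a prize, the other special arm always has index in $[1/(5T^2),\,0.3/T]$. So after round $n$, the first arm to pay a prize receives all remaining rounds. If both pay a prize in the first $n$ rounds, the good arm receives them.

Call the run in which no prize is ever paid the *dry run*. It is the same for $P_j^+$ and $P_j^-$. In it, $A$ has negative index after two pulls and $B$ has negative index after three, while plain arms have nonnegative indices. So there are at most three special pulls after round $n$. Denote their rounds by $\tau_1,\tau_2,\tau_3$, with $\tau_h=T$ if the pull does not occur.

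The first prize occurs at the $h$-th of these pulls with probability $2^{-h}/4$. The good arm has mean $3/4+O(1/T)$, and all other arms have mean $1/2+O(1/T)$. So for fixed positions, the gain is
$$\frac{T-n}{8T}+\frac1{16}\sum_{h=1}^32^{-h}\Big(1-\frac{\tau_h}T\Big)\mathbf 1[\text{pull $h$ is of the good arm}]+O(1/T).\tag{3}$$
For $\alpha=0$ there are no such pulls. For $\alpha>0$, plain arms are pulled in round-robin order, which we use below.

**The first special pull.** It goes to $B$, because $y_B<y_A$. Until it occurs, the index of $B$ minus the best plain index is
$$c_t\big(1-k(t+1)^{-1/2}\big)-y_B .$$
This is nondecreasing in $t$ and $\alpha$. Let $s_j$ be the first round in which it is nonnegative for $\alpha=\alpha_0$. Since $k(\lfloor T/8\rfloor)\ge50$, we have $s_j\le T/8$.

Thus $\tau_1\ge s_j$ for every $\alpha\le\alpha_0$. Also $(1-R/\Lambda)\log(s_j+6R)>\log s_j$, so $\tau_1\le s_j+6R$ for every $\alpha_\sigma$.

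**The race.** After round $\tau_1$, arm $A$ has one pull and $B$ has two. Until round $\tau_2$, the relevant indices are
$$I_A=c_t-y_A,\qquad I_B=c_t/\sqrt2-y_B,\qquad I_0=c_t/\sqrt{k(t)},$$
where $I_0$ is the best plain index. If $I_A,I_B<I_0$ for some $(t,\alpha)$, the same holds for all smaller $t$ and $\alpha$.

Take $\alpha=\alpha_\sigma$ and $|t-r_j|\le2R$, and put $\psi=t-r_j-\omega_j\xi_\sigma$. We have $1/(2\Lambda)=\zeta\omega_j(1+O(R/T))$, so Taylor expansion gives
$$c_t/\gamma=1+\zeta(t-r_j)-\frac{\xi_\sigma}{2\Lambda}+O(R^2/T^2)=1+\zeta(\psi+o(1)).$$
By (2) and $T^{-9/8}=o(\zeta)$,
$$\begin{aligned}I_B-I_0&=\gamma\zeta\,(2^{-1/2}-\kappa)\big(\psi+\tfrac14+o(1)\big),\\ I_A-I_B&=\gamma\zeta\,(1-2^{-1/2})\big(\psi-\tfrac14+o(1)\big).\end{aligned}\tag{4}$$
Taking $\alpha=\alpha_0$ and $t=r_j-1$ shows that $\tau_2\ge r_j$ for every $\alpha\le\alpha_0$.

For $\alpha_\sigma$, the value of $\psi$ increases by one in each round, and (1) leaves two cases.

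- If $\sigma_j=+1$, then $\psi$ jumps from at most $-1$ into $(-1/6,0]$. By (4), $B$ is pulled in that round.
- If $\sigma_j=-1$, then $\psi$ jumps from at most $-1/2$ into $(1/3,1/2]$. By (4), $A$ is pulled in that round.

In the next round $\psi>5/6$, and the least plain count is $k(t-1)$, which still satisfies (2). So by (4), the other special arm is pulled. Hence $\tau_2,\tau_3=r_j+O(R)$.

Substituting these facts into (3) gives
$$a_j(\alpha)\le a_j(\alpha_\sigma)+O(R/T)\qquad\text{for all }\alpha\le\alpha_0\text{ and all }\sigma.\tag{5}$$
With $u_j=(1-s_j/T)/64$, it also gives $b_j(\alpha_\sigma)=u_j+\sigma_j(1-r_j/T)/256+O(R/T)$. Therefore
$$\sigma_j\big(b_j(\alpha_\sigma)-u_j\big)\ge\theta:=1/512.\tag{6}$$

### B.3 A guard task for case (ii)

Here $n=\lfloor T/402\rfloor$. We add a task that penalizes every $\alpha>\alpha_0$. Let $p<1/2$ be a small constant, and put $y=(1-2^{-1/2})\sqrt{\alpha_0\log(n+2)}$. Arm 1 pays $1/2+y$ with probability $p$, and the prize $1$ otherwise. All other arms are plain.

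The gain $g_0(\alpha)$ equals the expected fraction of rounds given to arm 1, times a fixed number in $[1/4,1/2]$.

For $\alpha\le\alpha_0$, arm 1 wins rounds $n+1$ and $n+2$, and it keeps all later rounds once it has paid a prize. So with probability at least $1-p^3$, it gets the maximum possible $T-n+1$ pulls.

For $\alpha>\alpha_0$, suppose its first two rewards are not prizes, which has probability $p^2$. Then it cannot get a third pull until every plain arm has two, so it loses at least $n-1$ pulls. Hence
$$g_0(\alpha)\le g_0(\alpha_0)+p^3-\frac{p^2}{2000}\,\mathbf 1[\alpha>\alpha_0]\qquad\text{for all }\alpha\ge0.\tag{7}$$

**Claim.** *There is an absolute $\beta>0$, independent of $p$, such that $g_0$ is constant on $[(1-\beta)\alpha_0,\alpha_0]$.*

It suffices to show that the dry run is constant there. Suppose arm 1 has $s$ pulls and the least plain count is $k$. Then arm 1 is chosen exactly when $y/c_t\ge k^{-1/2}-s^{-1/2}$. Uniformly for $n<t\le T$,
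$$y/c_t=(1+o(1))(1-2^{-1/2})\sqrt{\alpha_0/\alpha}.$$

If $k^{-1/2}-s^{-1/2}=1-2^{-1/2}$, squaring shows that $2/\sqrt{ks}-\sqrt2$ is rational. This forces $ks=2$, so $(k,s)=(1,2)$. As $k$ or $s$ tends to infinity, every limit of $k^{-1/2}-s^{-1/2}$ has a rational square, whereas $1-2^{-1/2}$ does not. So all other pairs give values bounded away from $1-2^{-1/2}$, and their comparisons do not change for small $\beta$. The pair $(1,2)$ occurs only in round $n+2$, which arm 1 wins. This proves the claim.

The race tasks penalize every $\alpha<(1-\beta)\alpha_0$. Indeed, $r_j/(n-2)\to100.5$, so $k(t)=k(r_j)$ for $r_j\le t\le r_j+n/3$. For such $\alpha$ we have $c_t<\gamma(1-\zeta)$, so $I_A<I_B<I_0$ in these rounds. Thus $\tau_2\ge r_j+n/3$. By (3), there is an absolute $\beta'>0$ with
$$a_j(\alpha)\le a_j(\alpha_\sigma)-\beta'\qquad\text{for }\alpha<(1-\beta)\alpha_0.\tag{8}$$

### B.4 The hard distributions

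Set $w=1$ in case (i) and $w=p^{5/2}$ in case (ii). Let
$$F=(1-w)g_0+\frac wd\sum_{j\in J}a_j .$$
We claim that, for a small enough absolute constant $p$,
$$F(\alpha)\le F(\alpha_\sigma)+O(R/T)\qquad\text{for all }\alpha\in\mathcal P\text{ and all }\sigma.\tag{9}$$
In case (i) this follows from (5). In case (ii) we have $g_0(\alpha_\sigma)=g_0(\alpha_0)$, and there are three ranges.

- For $\alpha\in[(1-\beta)\alpha_0,\alpha_0]$, use (5) and the claim.
- For larger $\alpha$, (7) gives $F(\alpha)-F(\alpha_\sigma)\le(1-w)(p^3-p^2/2000)+w<0$.
- For smaller $\alpha$, (7) and (8) give $F(\alpha)-F(\alpha_\sigma)\le p^3-\beta'w<0$.

Let $\Delta=4\epsilon/(w\theta)$, and choose $\epsilon_0$ so that $\Delta\le1$. The distribution $\mathcal D_\sigma$ gives probability $1-w$ to the guard task and $w(1\pm\Delta\sigma_j)/(2d)$ to $P_j^\pm$. Its expected gain is
$$F(\alpha)+\frac{w\Delta}d\sum_j\sigma_jb_j(\alpha).$$
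The error term in (9) is $O(T^{-3/4})\le\epsilon$. Comparing with $\alpha_\sigma$ and using (6), every $\epsilon$-optimal $\hat\alpha$ satisfies
$$Y:=\frac1d\sum_j\sigma_j\big(b_j(\hat\alpha)-u_j\big)\ge\theta-\frac{2\epsilon}{w\Delta}=\frac\theta2 .$$

### B.5 The information bound

Give the learner extra information. It is told which tasks are guards. It is also told the full description of a race task when it first pulls a special arm in it. Let $W\le N$ be the number of race tasks revealed.

Let $\mathbb P$ be the joint law of a uniform $\sigma$ and the learner's transcript under $\mathcal D_\sigma$. Let $\mathbb P_0$ be the same law with $\Delta$ replaced by $0$.

Under $\mathbb P_0$, the output is independent of $\sigma$. Since $|b_j-u_j|\le1$, Hoeffding's inequality gives $\mathbb P_0[Y\ge\theta/2]\le e^{-d\theta^2/8}$. By assumption, $\mathbb P[Y\ge\theta/2]\ge1/2$. The data processing inequality yields
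$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)\ge d\theta^2/16-\log2 .$$

Before a race task is revealed, its responses are independent of its label $(j,\pm)$. Revealing the label contributes at most its $\chi^2$-divergence, which is $\Delta^2$. All other observations have the same conditional law under both measures. By the chain rule, $\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)\le\Delta^2\,\mathbb EW$. Therefore
$$N\ge\mathbb EW=\Omega(\log T/\epsilon^2).$$
The same argument applies if all tasks are revealed at the start.

Finally, let $L$ be the total number of pulls. While fewer than $n/2$ arms of an unrevealed race task have been tried, a pull reveals it with conditional probability at most $4/n$. At most $2L/n$ tasks have $n/2$ or more arms tried. So $\mathbb EW\le6\,\mathbb EL/n$. Thus $\mathbb EL=\Omega(n\log T/\epsilon^2)$ on average over $\sigma$, and hence for some $\sigma$. $\square$

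## Appendix C. Proof of Lemma 7.3

We first show that no random walk follows a strongly concave curve for long.

**Lemma C.1.** *Let $U,g\ge1$ be integers, and suppose $\phi(u)+\kappa u^2/2$ is concave on $[0,U]$. If $w\ge0$ and $\kappa g^2>2w$, then*
$$\sum_{u=1}^U\Pr[0\le S_u-\phi(u)\le w]\le9\sqrt{gU}.$$

*Proof.* The claim is trivial if $g>U$, so assume $g\le U$. Call $u$ a *visit* if $0\le S_u-\phi(u)\le w$. Fix a residue class modulo $g$. It contains $m\le2U/g$ points of $[U]$.

Let $u_1<u_2<u_3$ be visits in this class. The chord slope of $\phi$ on $[u_1,u_2]$ exceeds that on $[u_2,u_3]$ by at least $\kappa(u_3-u_1)/2\ge\kappa g$. Replacing $\phi$ by $S$ changes each slope by at most $w/g$. So the chords of $S$ through any increasing sequence of visits in the class have strictly decreasing slopes.

Now fix $j\ge2$ points of the class. Their $j-1$ consecutive chord slopes are independent, with laws that depend only on the gaps. Permute the gaps while keeping the first point fixed. Over the $(j-1)!$ permutations, the probabilities of strictly decreasing slopes sum to at most one. Each permutation acts bijectively on the $j$-subsets of the class. So the number $b$ of visits in the class satisfies
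$$\Pr[b\ge j]\le\frac{\binom mj}{(j-1)!}\le j\Big(\frac{e^2m}{j^2}\Big)^j .$$
This is at most $j4^{-j}$ for $j>2e\sqrt m$. Hence $\mathbb Eb\le2e\sqrt m+4/9\le6\sqrt m$. Summing over the $g$ classes gives at most $6\sqrt{2gU}\le9\sqrt{gU}$. $\square$

*Proof of Lemma 7.3.* Let $c'=(1+\eta)c$, and let $G$ be the geometric variable of Fact A.2. We must show that $\Pr[Z_G\le c']\le2^{20}\Pr[Z_G<c]$.

**Step 1: a Poisson representation.** For a finite multiset $A$ of segments, let $\ell(A)$ be its total length and $x(A)$ its total increment. Define
$$Z(\xi)=\max\Big\{0,\ \max_{\emptyset\ne A\subseteq\xi}\frac{x(A)}{\sqrt{\ell(A)}}\Big\}.$$
For $z\ge0$, a walk lies below the concave curve $z\sqrt u$ exactly when its concave majorant does. Every point $(\ell(A),x(A))$ formed from the majorant's segments lies on or below the majorant, and every vertex is such a point. So $Z_G$ has the law of $Z(\Xi)$, where $\Xi$ is the Poisson process of Fact A.2.

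Let $\Xi'$ consist of the segments of $\Xi$ longer than $2^{17}$. Then $Z(\Xi')\le Z(\Xi)$. The event $\Xi=\Xi'$ is independent of $\Xi'$, and its probability is at least $\exp(-\sum_{\ell\le2^{17}}1/\ell)\ge2^{-17}/e$. Since $2e\cdot2^{17}<2^{20}$, it suffices to prove
$$\Pr[c\le Z(\Xi')\le c']\le\tfrac12\Pr[Z(\Xi')\le c'].\tag{10}$$

**Step 2: critical segments lie in thin strips.** For a power of two $U$ and a finite multiset $\xi$, put $w_U=\eta c\sqrt{2U}$ and
$$\phi_{U,\xi}(u)=\min_{A\subseteq\xi,\ \ell(A)\le U}\Big(c\sqrt{u+\ell(A)}-x(A)\Big),\qquad0\le u\le U .$$
The empty set is allowed in the minimum.

Suppose $c\le Z(\Xi')\le c'$. Choose a nonempty $A^*\subseteq\Xi'$ with $x(A^*)\ge c\sqrt{\ell(A^*)}$. Let $U\ge2^{18}$ be the power of two with $U/2<\ell(A^*)\le U$. For each $f=(\ell,x)\in A^*$, writing $\xi=\Xi'-f$, we have
$$\ell\le U,\qquad Z(\xi)\le c',\qquad0\le x-\phi_{U,\xi}(\ell)\le w_U.\tag{11}$$
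The lower bound on $x$ follows by taking $A=A^*-f$. The upper bound follows because $x+x(A)\le c'\sqrt{\ell+\ell(A)}$ for every $A\subseteq\xi$.

The weights $2\ell/U$ of the segments of $A^*$ sum to more than one. Hence
$$\mathbf 1[c\le Z(\Xi')\le c']\le\sum_U\ \sum_{f=(\ell,x)\in\Xi'}\frac{2\ell}U\,\mathbf 1[(11)\text{ holds for }f,U],$$
where $U$ ranges over the powers of two from $2^{18}$ on. By Fact A.3,
$$\Pr[c\le Z(\Xi')\le c']\le\mathbb E\Big[\mathbf 1[Z(\Xi')\le c']\sum_U\pi_U(\Xi')\Big],$$
where
$$\pi_U(\xi)=\frac2U\sum_{\ell=1}^Uq^\ell\Pr[0\le S_\ell-\phi_{U,\xi}(\ell)\le w_U].$$

**Step 3: the strips have small total weight.** Fix $\xi$, and let $\kappa=c/(4(2U)^{3/2})$. The function $\phi_{U,\xi}(u)+\kappa u^2/2$ is a minimum of concave functions on $[0,U]$, so it is concave. Since $2w_U/\kappa=32\eta U^2$, Lemma C.1 applies with $g=\lfloor6\sqrt\eta\,U\rfloor+1$. It gives
$$\pi_U(\xi)\le18U^{-1/2}+45\eta^{1/4}.$$

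We use this bound for $2^{18}\le U<32T$, which covers at most $\log_2T$ values of $U$. The first terms sum to at most $18\cdot2^{-9}/(1-2^{-1/2})<1/8$. The second terms sum to at most $45/200<1/4$.

For $U\ge32T$ we use $\pi_U(\xi)\le2T/U$, and these terms sum to at most $1/8$. So $\sum_U\pi_U(\xi)\le1/2$, which proves (10). $\square$

## Appendix D. Proof of Theorem 7.2

We use only that $c_t$ is nondecreasing in $t$ and lies in $[c_-,c_+]=[\sqrt{\alpha_{\min}},\sqrt{\alpha_{\max}\log T}]$.

An *item* is a pair $(i,s)$ with $s\ge1$. A run *serves* $(i,s)$ when it pulls arm $i$ for the $(s+1)$-th time. Thus $M$ equals $n$ plus the number of items served by at least one run. Define
$$m_{i,s}(c)=\min_{1\le u\le s}I_{i,u}(c),\qquad m_{i,0}(c)=+\infty .$$
Let $\lambda_i(c)$ be the $T$-th largest of the values $m_{j,u}(c)$ with $j\ne i$ and $u\ge1$, counted with multiplicity. It exists because $m_{j,u}$ is nonincreasing in $u$. Both $m_{i,s}$ and $\lambda_i$ are nondecreasing in $c$, and $\lambda_i$ is independent of tape $i$.

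**Lemma D.1.** *If a run serves $(i,s)$, then $m_{i,s}(c)\ge\lambda_i(c)$ for some $c\in[c_-,c_+]$.*

*Proof.* Let $L_t$ be the largest index in round $t>n$. An item $(j,u)$ with $m_{j,u}(c_t)>L_t$ must have $u<t_j$. There are fewer than $T$ such items, so $L_t\ge\lambda_i(c_t)$.

It therefore suffices to show that if $(i,s)$ is served in round $t'$, then $m_{i,s}(c_t)\ge L_t$ for some $n<t\le t'$. We use induction on $s$. For $s=1$, take $t=t'$.

For $s>1$, let $t<t'$ be the round obtained for $(i,s-1)$. If $I_{i,s}(c_t)\ge L_t$, the same round works. Otherwise $I_{i,u}(c_t)\ge L_t>I_{i,s}(c_t)$ for all $u<s$. The difference $I_{i,u}(c)-I_{i,s}(c)$ increases with $c$, and $c_{t'}\ge c_t$. Hence $m_{i,s}(c_{t'})=I_{i,s}(c_{t'})=L_{t'}$, and round $t'$ works. $\square$

**Lemma D.2.** *With $q=1-1/T$, for all tapes and all $c$,*
$$\sum_i\sum_{s\ge0}q^s\,\mathbf 1[m_{i,s}(c)>\lambda_i(c)]\le3T .$$

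*Proof.* The terms with $s=0$ contribute $n\le T$. Take any finite nonempty set of items whose indicators equal one. Let $(i,s)$ minimize $m_{i,s}(c)$ over this set. All values in the set exceed $\lambda_i(c)$, so fewer than $T$ of its items belong to other arms. Its items from arm $i$ contribute at most $\sum_{s\ge1}q^s\le T$. $\square$

*Proof of Theorem 7.2.* Cover $[c_-,c_+]$ by $O\big(1+\eta^{-1}\log(c_+/c_-)\big)$ intervals $[c,c']$ with $c'=(1+\eta)c$. By Lemma D.1 and monotonicity, each served item satisfies $m_{i,s}(c')\ge\lambda_i(c)$ for one of these intervals. Served items have $s\le T-1$, so $q^s\ge1/e$. Therefore
$$M\le e\sum_{[c,c']}\sum_i\sum_{s\ge0}q^s\,\mathbf 1[m_{i,s}(c')\ge\lambda_i(c)].$$

Fix an interval and an arm $i$, and condition on the other tapes. Then $\lambda=\lambda_i(c)$ is a constant, and $S_u=u(\lambda-\hat\mu_{i,u})$ is a random walk with i.i.d. steps. For this walk,
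$$m_{i,s}(c')\ge\lambda\iff Z_s\le c',\qquad m_{i,s}(c)>\lambda\iff Z_s<c .$$
Apply Lemma 7.3, remove the conditioning, and sum over $i$. By Lemma D.2, each interval contributes at most $3e\cdot2^{20}T$ to $\mathbb E[M]$. This proves the first bound.

For the second, suppose rewards lie in $[0,1]$ and $\alpha\ge4T^3$. Then $c_t\big(s^{-1/2}-(s+1)^{-1/2}\big)>1$ for all $s<T$. So UCB ranks arms first by fewest pulls and then by empirical mean, and all such $\alpha$ give the same run. We may therefore take $\alpha_{\max}=4T^3$. $\square$

## Appendix E. Proof of Theorem 8.1

We keep the notation of Appendix D and parametrize runs by $c=\sqrt{\alpha\log T}$. Let $\mathcal S(c)$ be the set of $T-n$ served items. Serving $(i,s)$ earns $X_{i,s+1}\in[0,1]$. So the losses at $c$ and $c'$ differ by at most $|\mathcal S(c)\setminus\mathcal S(c')|/T$. We bound these differences by counting crossings, as is done for levels in arrangements [Dey98].

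**Served items precede unserved items.** Order items of different arms by decreasing $m_{i,s}(c)$, with ties going to the smaller label. Suppose $(i,s)$ is served and $(j,u)$ is not, where $j\ne i$. Let $s'\le s$ attain the minimum defining $m_{i,s}(c)$. When $(i,s')$ was served, arm $j$ had at most $u$ pulls, so its index was at least $m_{j,u}(c)$. Arm $i$ won that round, so $(i,s)$ precedes $(j,u)$.

**Counting crossings.** Let $K$ be the largest number of linear pieces on $c>0$ of any $m_{i,s}$ with $s\le T$. The difference of two such functions is continuous and has at most $2K$ linear pieces. So two items change order at most $2K$ times.

Consider any increasing sequence of parameters, with served sets $\mathcal S_0,\mathcal S_1,\dots$. Let $D_r=|\mathcal S_{r-1}\setminus\mathcal S_r|=|\mathcal S_r\setminus\mathcal S_{r-1}|$. An item that leaves at step $r$ and an item that enters at step $r$ belong to different arms, and they change order in that step. There are $D_r^2$ such pairs. Fewer than $M$ items are ever served, so
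$$\sum_rD_r^2\le2K\binom M2,\qquad\text{and hence}\qquad v(l_T^{P,\mathbf z})\le\frac{\sqrt K\,M}T .$$

**Bounding $K$.** Suppose $u$ attains the minimum $\lambda=m_{i,s}(c)$ for some $c>0$. The partial sums of tape $i$ at times $h\in[0,s]$ then lie on or above the strictly convex curve $\lambda h-c\sqrt h$, and they touch it at $h=u$. So $u$ is a vertex of their convex minorant.

Each line contributes at most one piece to a lower envelope. By Fact A.2, applied to the negated walk, the number of pieces of $m_{i,s}$ is therefore stochastically dominated by $K_s$. Markov's inequality and a union bound give
$$\Pr[K>6\log_2T]\le nT(T+1)T^{-6}\le2T^{-3}.$$
We always have $\sqrt K\,M/T\le T^{3/2}$. Thus, by Theorem 7.2,
$$V_{\mathcal D}\le\sqrt{6\log_2T}\;\frac{\mathbb E[M]}T+1=O(\log^{5.5}T).$$
Theorem 6.2 now gives the stated number of tasks. $\square$
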